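# On the Exact Capacity of the Half-Duplex Diamond Channel with and without Conferencing Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gaussian diamond channel whose two half-duplex relays are joined by rate-limited out-of-band conferencing links. Huang and Cui showed that decode-and-forward (DF) is optimal among alternating schedules when the conferencing rates are large enough. We drop the alternation requirement and allow all four listen/transmit modes, with the schedule fixed in advance and a power constraint in each mode. The exact capacity is found in two regimes.

The first regime allows arbitrary conferencing rates. It requires that the second hop be the bottleneck, and that each second-hop signal-to-noise ratio (SNR) be at least $\max\{2,3\ln(1+\gamma)\}$, where $\gamma$ is the larger first-hop SNR. Here DF with correlated Gaussian codewords is optimal, while alternation and one-side conferencing can both be strictly suboptimal.

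In the second regime there is no conferencing, the first hop is the bottleneck, and the SNRs are sufficiently large and unequal in an explicit sense. Here it is optimal for one relay to decode while the other compresses.

Consequently, the capacity without conferencing is determined at all sufficiently high SNR, whenever the four SNR exponents are positive and the two first-hop exponents differ.

**Index Terms:** Diamond channel, half-duplex, conferencing, capacity, Gaussian extremal inequality.

## I. Introduction

In the diamond channel of Schein and Gallager [2], a source reaches a destination only through two relays. Xue and Sandhu [3] studied its half-duplex version. Write $a_i$ and $b_i$ for the capacities of the links into and out of relay $i$. Bagheri, Motahari and Khandani [4] identified $a_1a_2=b_1b_2$ as the balance at which alternating DF can attain capacity, and came within 0.71 bit of capacity for general real channels. Constant-gap results also hold for larger half-duplex networks [6].

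Conferencing was added in [5] for simultaneous relaying, and by Huang and Cui [1] for alternating relaying. The DF rate in [1] is the value of a linear program, and one of the two conferencing links suffices to attain it. The capacity result of [1] is that DF meets an upper bound once the conferencing rates are large enough. That bound applies only to alternating schedules.

More is known when one hop consists of noiseless bit pipes. For a noiseless first hop, correlated codewords were used in [7]. The converses of [8], [9], based on Ozarow's auxiliary output [16], give the capacity for certain pipe rates, and [12] treats a multi-antenna variant. Upper and lower bounds with conferencing appear in [10], [11]. For a noiseless second hop, [13] solves a discrete case with one noiseless relay, and [15] gives a recent upper bound. We know of no earlier exact result for the Gaussian half-duplex diamond channel with all four modes on an open set of channel gains.

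All our results assume a message-independent schedule and per-mode power constraints, as in [1]. The contributions are the following.

1. **Second-hop-limited channels (Theorem 3.3).** Under the logarithmic SNR condition (5), we find the capacity for arbitrary conferencing rates and for both conferencing strategies of [1]. This covers every channel satisfying (5) in which optimal alternating DF leaves the first hop unsaturated. For those channels the capacity is strictly larger than the DF rate of [1].
2. **First-hop-limited channels without conferencing (Theorem 4.3).** When $a_1a_2<b_1b_2$ and condition (13) holds, the capacity has a closed form up to one scalar minimization.
3. **High SNR without conferencing (Proposition 4.1).** If the SNR exponents are positive and the two first-hop exponents differ, one of the two formulas is exact at every sufficiently high SNR.

The coding schemes adapt known ones [7]–[11], [13]. The new tools are two converse inequalities, Lemma A.1 and Lemma 4.2. Their proofs use transport maps in the manner of Rioul [17] and Cordero-Erausquin [18]. The second also uses Courtade's strong entropy power inequality [19].

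Section II describes the model. Sections III and IV treat the two regimes, Section V evaluates two examples, and Section VI concludes. The longer proofs are in the appendices.

*Notation:* Logarithms are natural, $\mathcal C(x)=\log(1+x)$, and $x^+=\max\{x,0\}$. The symbol $\preceq$ denotes the positive semidefinite order, and $\mathbf 1=(1,1)^{\mathsf T}$. Symbols introduced in an appendix are local to it.

## II. System Model

Each channel use is in one of four modes. In mode $i\in\{1,2\}$, relay $i$ listens and the other relay transmits. In mode B both relays listen, and in mode M both transmit. The mode sequence is chosen with the code and does not depend on the message. Its time fractions are $\lambda=(\lambda_1,\lambda_2,\lambda_B,\lambda_M)$.

After absorbing the phases and the second-hop gains, a listening relay $i$ and the destination receive
$$Y_i=\sqrt{\gamma_i}\,X+N_i,\qquad Z=\sum_{i\ \text{transmitting}}X_i+N .$$
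The noises are independent $\mathcal{CN}(0,1)$. On average over the uses of each mode, $\mathbb E|X|^2\le1$ and $\mathbb E|X_i|^2\le P_i$. Here $P_i$ is the SNR called $\widetilde\gamma_i$ in [1]. All four SNRs are positive, and $a_i=\mathcal C(\gamma_i)$, $b_i=\mathcal C(P_i)$.

The relays may conference interactively, in rounds with prescribed alphabets. In a code of length $n$, relay $i$ sends at most $nc_i$ nats to the other relay. We consider both strategies of [1].

- *Strategy I.* A link is available while its sender is transmitting, so $c_1=(\lambda_2+\lambda_M)C_{12}$ and $c_2=(\lambda_1+\lambda_M)C_{21}$.
- *Strategy II.* The links are always available, so $c_1=C_{12}$ and $c_2=C_{21}$.

The message $W$ is uniform, and all encoders are deterministic and causal. The capacity $C^*$ is the supremum of the rates achievable with vanishing average error probability, over all schedules.

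Put $A_i=(\lambda_i+\lambda_B)a_i$ and $B_i=\lambda_{3-i}b_i$, and define
$$
\begin{aligned}
&s_0=A_1+A_2,\qquad s_1=A_2+B_1+c_1,\qquad s_2=A_1+B_2+c_2,\\
&s_3=B_1+B_2+c_1+c_2,\qquad s_4=B_1+B_2,
\end{aligned}\tag{1}
$$
$$R_{\rm alt}=\max_{\lambda:\ \lambda_B=\lambda_M=0}\ \min_j s_j,\qquad \bar R=\max_{\lambda:\ \lambda_M=0}\ \min_j s_j. \tag{2}$$
By the max-flow min-cut theorem, $R_{\rm alt}$ is the DF rate of [1, Problems P1 and P3]. We call the channel *second-hop limited* if $\bar R=R_{\rm alt}$, so that extra listening time cannot raise these cuts.

**Remark 2.1.** The upper bounds of [1] count both conferencing links across the cuts $s_1$ and $s_2$. Only the forward link needs to be counted. The ordinary cut-set bound therefore already shows that $R_{\rm alt}$ is optimal among alternating schedules for all conferencing rates. Our subject is $C^*$.

## III. Second-Hop-Limited Channels with Conferencing

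This section gives an upper bound and an achievable rate for arbitrary $C_{12},C_{21}\ge0$ under either strategy, and then shows when they agree.

### A. Capacity Upper Bound

For $0\le p_i\le P_i$ and $0\le r<1$, let
$$v_i=p_i(1-r^2),\qquad \sigma=p_1+p_2+2r\sqrt{p_1p_2},$$
$$\Sigma=P_1+P_2+2r\sqrt{p_1p_2}+2\sqrt{(P_1-p_1)(P_2-p_2)} .$$
These parameters describe Gaussian inputs in mode M. The private parts have powers $p_i$ and correlation $r$, and the remaining power carries a common signal. Let $\mathcal G$ be the convex hull of the vectors
$$\varphi=(\varphi_0,\dots,\varphi_4)=\big(\log(1-r^2),\ \mathcal C(v_1),\ \mathcal C(v_2),\ \mathcal C(\sigma),\ \mathcal C(\Sigma)\big). \tag{3}$$
With $f_j(\lambda,\varphi)=s_j+\lambda_M\varphi_j$, define
$$R_M=\sup_{\lambda:\ \lambda_B=0}\ \sup_{\varphi\in\mathcal G}\ \min_{0\le j\le4}f_j(\lambda,\varphi). \tag{4}$$
Clearly $R_M\ge R_{\rm alt}>0$.

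**Theorem 3.1.** *If*
$$\min\{P_1,P_2\}\ \ge\ \max\{2,\ 3a_1,\ 3a_2\}, \tag{5}$$
*then $C^*\le\max\{R_M,\bar R\}$.*

For example, (5) holds whenever both first-hop SNRs are at most 30 dB and both second-hop SNRs are at least 13.2 dB.

The proof needs two preliminary results. Fix a code, and let $T$ be its conferencing transcript. Let $X_1,X_2,Z$ now denote the vectors of the $m=n\lambda_M$ inputs and outputs in mode M. Set
$$\hat\varphi=\tfrac1m\big(-I(X_1;X_2|T),\ I(X_1;Z|X_2,T),\ I(X_2;Z|X_1,T),\ I(X_1,X_2;Z|T),\ I(X_1,X_2;Z)\big),$$
with $\hat\varphi=0$ if $m=0$.

**Lemma 3.1.** *Reliable codes of rate $R$ satisfy $R\le\min_jf_j(\lambda,\hat\varphi)+o(1)$.*

*Proof:* Let $Y_i$ collect all wireless observations of relay $i$. Then $I(W;Y_i)\le nA_i$, and $Y_1,Y_2$ are independent given $W$. Each conferencing message is a function of one $Y_i$ and the earlier messages. Conditioning on it therefore cannot increase the conditional mutual information of $Y_1$ and $Y_2$. Thus $I(X_1;X_2|T)\le I(Y_1;Y_2|T)\le I(Y_1;Y_2)$, and
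$$I(W;Y_1,Y_2)=I(W;Y_1)+I(W;Y_2)-I(Y_1;Y_2)\le nf_0 .$$

Let $Z_i$ be the destination's output while only relay $i$ transmits. For any function $\Theta$ of $(Y_1,Y_2)$,
$$I(W;Z_1,Z_2,Z)\le I(W;\Theta)+I(Y_1,Y_2;Z_1|\Theta)+I(Y_1,Y_2;Z_2|\Theta)+I(Y_1,Y_2;Z|\Theta).$$
Take $\Theta=(Y_2,T)$. This is determined by $Y_2$ and the messages of relay 1, and it determines all inputs of relay 2. The four terms are then at most $n(A_2+c_1)$, $nB_1$, $0$ and $m\hat\varphi_1$. This gives $f_1$, and $f_2$ is symmetric. The choice $\Theta=T$ gives $f_3$, and a constant $\Theta$ gives $f_4$. Fano's inequality completes the proof. ∎

**Proposition 3.1.** *Assume (5). Let $w\in[0,\infty)^5$ satisfy, for some $i\in\{1,2\}$,*
$$(w_0+w_i)\,a_{3-i}\ \ge\ (w_3+w_4)\frac{P_{3-i}}{1+P_1+P_2}. \tag{6}$$
*Then every code satisfies $w\cdot\hat\varphi\le\Phi(w):=\sup_{\varphi\in\mathcal G}w\cdot\varphi$.*

*Proof:* See Appendices A and B. ∎

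*Proof of Theorem 3.1:* Let $\ell_1(w),\ell_2(w),\ell_M(w)$ be the values of $\sup_{\varphi\in\mathcal G}\sum_jw_jf_j$ when all time is given to mode 1, 2 or M, respectively. The vectors $(f_j)$ in (4) form a convex set. The minimax theorem gives
$$R_M=\min_w\max\{\ell_1(w),\ell_2(w),\ell_M(w)\}, \tag{7}$$
where $w$ ranges over probability vectors.

Fix a minimizer $w$. Then $\ell_M(w)\le\max\{\ell_1(w),\ell_2(w)\}$. Otherwise a small move toward $(1,0,0,0,0)$, where the convex function $\ell_M$ vanishes, would lower the maximum. Say $\ell_2(w)\ge\ell_M(w)$. Mode M offers at least the conferencing rates of mode 2. Testing $\Phi$ at $p_i=P_i$, $r=0$ therefore gives
$$(w_0+w_1)a_2+(w_1+w_3+w_4)b_1\ \ge\ \Phi(w)\ \ge\ w_1b_1+(w_3+w_4)\,\mathcal C(P_1+P_2).$$
Since $\mathcal C(P_1+P_2)-b_1\ge P_2/(1+P_1+P_2)$, condition (6) holds.

Now consider any code. We have $\hat\varphi_0\le0$, $\hat\varphi_1\le b_1$ and $\hat\varphi_2\le b_2$. Since $P_1P_2\ge4$, we also have
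$$\hat\varphi_3,\hat\varphi_4\le\mathcal C\big((\sqrt{P_1}+\sqrt{P_2})^2\big)\le b_1+b_2 .$$
Subtract $\min\{\lambda_B,\lambda_M\}$ from both $\lambda_B$ and $\lambda_M$, and add it to both $\lambda_1$ and $\lambda_2$. This leaves $A_i$ and $c_i$ unchanged and decreases no $f_j(\lambda,\hat\varphi)$.

If now $\lambda_M=0$, then $\min_jf_j\le\bar R$. If $\lambda_B=0$, then Proposition 3.1 and (7) give $\min_jf_j\le\sum_jw_jf_j\le R_M$. Lemma 3.1 finishes the proof. ∎

### B. DF Achievable Rate

The relays use the conferencing links both to reroute data and to build a common index. The source spends spare first-hop rate on choosing private indices whose codewords are correlated.

**Theorem 3.2.** *For all channel gains and conferencing rates, $C^*\ge R_M$.*

*Proof:* See Appendix C. ∎

### C. Capacity Results

**Theorem 3.3.** *Assume (5). If the channel is second-hop limited, then $C^*=R_M$ under either conferencing strategy. The channel is second-hop limited in each of the following cases:*

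1. *$s_0>R_{\rm alt}$ at some optimal alternating schedule;*
2. *$\gamma_1\ge P_2$ and $\gamma_2\ge P_1$, with arbitrary $C_{12}$ and $C_{21}$;*
3. *$a_1a_2\ge b_1b_2$ and $C_{12}=C_{21}=0$.*

*In case 1, $C^*>R_{\rm alt}$. Cases 2 and 3 with strict inequalities fall under case 1.*

*Proof:* The first statement follows from Theorems 3.1 and 3.2.

In case 1, the inequality $s_1+s_2\ge s_0+s_4>2R_{\rm alt}$ shows that $s_1$ or $s_2$ exceeds $R_{\rm alt}$ at the given schedule. Say $s_2$ does. The schedule is then a local, hence global, maximizer of the concave function $\min\{s_1,s_4\}$ over alternating schedules. In any schedule with $\lambda_M=0$, moving the time of mode B to mode 2 decreases neither $s_1$ nor $s_4$. Hence $\bar R=R_{\rm alt}$.

For strictness, take $p_i=P_i$ and $r=0$. If $\lambda_1>0$, move a little time from mode 1 to mode M. Then $f_1$ and $f_4$ increase strictly, $f_3\ge f_4$, and $f_0,f_2$ stay above $R_{\rm alt}$. If $\lambda_1=0$, then $s_1>s_4\ge R_{\rm alt}$, and the same argument works with the relays exchanged.

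In case 2 with strict inequalities, $s_0>s_4$ for every alternating schedule. In case 3 with strict inequality, suppose $s_0=R_{\rm alt}$ at an optimum. Then $s_1,s_2\ge s_0$ give $\lambda_2b_1\ge\lambda_1a_1$ and $\lambda_1b_2\ge\lambda_2a_2$. These force $b_1b_2\ge a_1a_2$, a contradiction. The boundary cases follow from the continuity of $\bar R$ and $R_{\rm alt}$ in the gains. ∎

With alternating DF, conferencing is useless on a symmetric channel, and one link is always as good as two [1]. Both conclusions fail for $C^*$.

**Proposition 3.2.** *Let $\gamma_1=\gamma_2>P_1=P_2=P$ satisfy (5), and use strategy II. Write $a=a_i$, $b=b_i$, $b'=\mathcal C(4P)$ and $t=(a-b)/(a-b+b')$. If $C_{12}=C_{21}\ge tb'/2$, then*
$$C^*=\frac{ab'}{a-b+b'} . \tag{8}$$
*If $C_{12}+C_{21}<tb'$, then $C^*$ is strictly smaller. In particular, at $C_{12}=C_{21}=tb'/2$, removing either link reduces the capacity.*

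*Proof:* By Theorem 3.3, $C^*=R_M$. We have $f_0\le(1-\lambda_M)a$ and $f_4\le(1-\lambda_M)b+\lambda_Mb'$, so $R_M$ is at most the value in (8). When $C_{12}=C_{21}\ge tb'/2$, that value is attained by $\lambda_M=t$, $\lambda_1=\lambda_2$ and $p_1=p_2=r=0$.

Conversely, approaching that value forces $\lambda_M\to t$, $\varphi_0\to0$ and $\varphi_4\to b'$. Hence $r$, and then $p_1$ and $p_2$, tend to zero in probability under the time-sharing weights. Therefore $\varphi_3\to0$, and $f_3$ requires $C_{12}+C_{21}\ge tb'$. ∎

A similar threshold for a noiseless first hop was found in [10].

## IV. First-Hop-Limited Channels without Conferencing

Throughout this section $C_{12}=C_{21}=0$ and $\gamma_1>\gamma_2$. Mode B now replaces mode M as the useful third mode.

### A. Capacity Upper Bound

Define
$$\vartheta=\min_{k>0}\frac{b_2+k}{\mathcal C\big(\gamma_2(1-e^{-k})\big)}, \tag{9}$$
$$R_B=a_2+\frac{(a_1-a_2)\big((1+\vartheta)b_1-a_2\big)}{(1+\vartheta)(a_1+b_1)-a_2-b_2}. \tag{10}$$
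The ratio in (9) diverges at both ends, so it has a minimizer $k_*$. Let $\iota_*=\mathcal C(\gamma_2(1-e^{-k_*}))$, which is less than $a_2$. The definition and stationarity give
$$\vartheta\iota_*=b_2+k_*,\qquad \vartheta\gamma_2e^{-k_*}=e^{\iota_*},\qquad \vartheta>b_2/a_2. \tag{11}$$
Set
$$\nu_2=\frac{a_1-a_2}{(1+\vartheta)(a_1+b_1)-a_2-b_2},\qquad \nu_1=(1+\vartheta)\nu_2 .$$
Then $0<\nu_2<\nu_1<1$, and substitution gives
$$R_B=(1-\nu_1)a_1+\nu_2b_2=(1-\nu_2)a_2+\nu_1b_1. \tag{12}$$

**Theorem 4.1.** *Without conferencing, $C^*\le R_B$ whenever*
$$\gamma_2\ge1,\qquad \frac{\gamma_1}{\gamma_2}\ge\max\{e^6,\ a_1+b_1\},\qquad b_1\ge10+(a_1-a_2)\max\Big\{\frac{a_2}{a_2+b_2},\ \frac2{a_2}\Big\}. \tag{13}$$

We need one lemma for each relay. In both, $X\in\mathbb R^{2m}$ takes finitely many values, $\mathbb E|X|^2\le2m\gamma$, and $U$ is side information. For $0<s<1$, let $V_1=X+\sqrt s\,N_1$ and $V_2=X+N_2$. The noises are standard Gaussian and independent of each other and of $(X,U)$.

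**Lemma 4.1.** *If $J$ is generated from $(V_1,U)$, then*
$$I(X;J,V_2|U)\le I(X;V_1|U)+\frac{s}{1-s}\,I(V_1;J|X,U).$$

This is closely related to the Gaussian relay bound of El Gamal, Gohari and Nair [14]. Transport inequalities were applied to relay converses in [21].

*Proof:* Condition on $U$ throughout. By the chain rule, it suffices to bound $I(X;V_2|J)-I(X;V_1|J)$ by the last term.

Talagrand's inequality [20] states that any law $Q$ can be coupled with $\mathcal N(x,sI)$ at mean squared distance at most $2sD(Q\|\mathcal N(x,sI))$. Given $(X,J)$, use it to couple $V_1$ with $V^\circ\sim\mathcal N(X,sI)$. Then $\mathbb E|V_1-V^\circ|^2\le2sI(V_1;J|X)$.

Realize $V_2$ as $V^\circ$ plus independent $\mathcal N(0,(1-s)I)$ noise. This preserves the law of $(X,J,V_2)$. Data processing, the chain rule and convexity of divergence give
$$I(X;V_2|J)\le\mathbb E\,D\big(P_{V_1V_2|XJ}\,\big\|\,P_{V_1|J}\otimes\mathcal N(V_1,(1-s)I)\big)\le I(X;V_1|J)+\frac{\mathbb E|V_1-V^\circ|^2}{2(1-s)}.\qquad∎$$

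**Lemma 4.2.** *Let $\gamma\ge1$ and $s\le e^{-6}$, and let $J$ be generated from $(V_2,U)$. Put*
$$\iota=\tfrac1mI(X;J|U),\qquad k=\tfrac1mI(V_2;J|X,U),\qquad d=\mathcal C(\gamma/s)-\tfrac1mI(X;V_1|U).$$
*Then, with $\delta=10/\log(1/s)$,*
$$e^{\iota}\le1+\gamma\big(1-e^{-k-d}\big)+(1+\gamma)\,\delta d. \tag{14}$$

*Proof:* See Appendix D. ∎

Here $d\ge0$ is the rate that the input gives up at the stronger relay. At $d=0$, (14) is the tradeoff of Gaussian quantization. The correction in (14) is linear in $d$, and this is what allows an exact converse.

*Proof of Theorem 4.1:* Let $s=\gamma_2/\gamma_1$. By (11) and (13),
$$\frac{1-\nu_1}{\nu_1}\ge\frac{b_1}{a_1-a_2},\qquad \frac{\nu_2}{\nu_1}\le\frac{a_2}{a_2+b_2},\qquad \nu_1\ge\frac{a_1-a_2}{a_1+b_1},\qquad 1\le a_1-a_2\le\log\frac1s .$$
Using (13) again,
$$\nu_1\ge s,\qquad 1-\nu_1\ge\nu_2+\delta\nu_1,\qquad (1-\nu_1)a_2\ge2\nu_1. \tag{15}$$

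In mode M, give the destination the two outputs $X_i+N_i'$, with independent noises of variance $1/2$. Their sum is the original output. Let $J_i$ be everything the destination now receives from relay $i$. Then $J_1,J_2$ are independent given $W$, and
$$I(W;J_i)=I(Y_i;J_i)-n\kappa_i\le n(B_i'-\kappa_i),$$
where $n\kappa_i=I(Y_i;J_i|W)$ and $B_i'=B_i+\lambda_M(b_i+\log2)$.

Split $Y_i$ into its mode-$i$ part $U_i$ and its mode-B part. In real coordinates and after scaling, mode B is the setting of the lemmas with $m=n\lambda_B$ and $\gamma=\gamma_2$. (If $\lambda_B=0$, omit the mode-B terms below.) Define $\iota,k,d$ as in Lemma 4.2 with $J=J_2$ and $U=U_2$. Then
$$\kappa_2\ge\lambda_Bk,\qquad I(W;J_2)\le n(\lambda_2a_2+\lambda_B\iota).$$
Up to $o(1)$ terms, Fano's inequality gives
$$
\begin{aligned}
R&\le\lambda_1a_1+\lambda_2a_2+\lambda_B(a_1-d)+\tfrac{s}{1-s}\kappa_1,\\
R&\le B_1'-\kappa_1+\lambda_2a_2+\lambda_B\iota,\\
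R&\le B_1'+B_2'-\kappa_1-\lambda_Bk .
\end{aligned}
$$
The first line bounds $I(W;U_1,U_2)+I(X;J_1,V_2|U_1,U_2)$. It uses Lemma 4.1 with $U=(U_1,U_2)$, together with $I(X;V_1|U_1,U_2)\le I(X;V_1|U_2)$ and $I(V_1;J_1|X,U_1,U_2)\le n\kappa_1$. The other two lines use $I(W;J_1,J_2)\le I(W;J_1)+I(W;J_2)$.

Add the three lines with weights $1-\nu_1$, $\nu_1-\nu_2$ and $\nu_2$. The coefficient of $\kappa_1$ is nonpositive because $\nu_1\ge s$. By (12), the coefficients of $\lambda_1$ and $\lambda_2$ both equal $R_B$. By (11) and (15), the coefficient of $\lambda_M$ is
$$\nu_1b_1+\nu_2b_2+(\nu_1+\nu_2)\log2\ \le\ \nu_1b_1+(\nu_1-\nu_2)a_2+(1-\nu_1)a_2=R_B .$$

It remains to treat $\lambda_B$. By (14) and convexity of the exponential,
$$e^{\iota_*}(\iota-\iota_*)\le e^{\iota}-e^{\iota_*}\le\gamma_2e^{-k_*}(k+d-k_*)+(1+\gamma_2)\delta d .$$
By (11) and $1+\gamma_2=e^{\iota_*}+\gamma_2e^{-k_*}$, this reads $\vartheta\iota-k\le b_2+d+(1+\vartheta)\delta d$. The coefficient of $\lambda_B$ is therefore
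$$(1-\nu_1)(a_1-d)+\nu_2(\vartheta\iota-k)\ \le\ R_B-(1-\nu_1-\nu_2-\delta\nu_1)\,d\ \le\ R_B.\qquad∎$$

### B. Achievable Rate

**Theorem 4.2.** *If $\gamma_1>\gamma_2$ and $a_1a_2<b_1b_2$, then $R_B$ is achievable without conferencing.*

*Proof:* In mode $i$, the source sends relay $i$ fresh data at rate $a_i$. In mode B it uses a Gaussian codebook of rate just below $a_1$, which relay 1 decodes. Relay 2 quantizes its observation with Gaussian test-channel noise of variance $1/(e^{k_*}-1)$. The quantized signal $\hat Y_2$ satisfies $I(X;\hat Y_2)=\iota_*$ and $I(Y_2;\hat Y_2)=\iota_*+k_*$.

In the next block each relay forwards its fresh data. Relay 2 adds its quantization index, and relay 1 adds a random bin index of its codeword, of rate $a_1-\iota_*$. By the covering and packing lemmas, the destination can identify the codeword within its bin from $\hat Y_2$.

Up to arbitrarily small backoffs, the second hop carries these loads if
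$$\lambda_1a_1+\lambda_B(a_1-\iota_*)=\lambda_2b_1,\qquad \lambda_2a_2+\lambda_B(\iota_*+k_*)=\lambda_1b_2 .$$
Since $a_1a_2<b_1b_2$, these equations have a positive solution with $\lambda_1+\lambda_2+\lambda_B=1$. The rate is $\lambda_1a_1+\lambda_2a_2+\lambda_Ba_1$. Add to it the right side minus the left side of each equation, with weights $\nu_1$ and $\nu_2$. By (11) and (12), each time fraction then has coefficient $R_B$. ∎

### C. Capacity Results

Theorems 4.1 and 4.2 combine to give the following.

**Theorem 4.3.** *If $C_{12}=C_{21}=0$, $a_1a_2<b_1b_2$ and (13) holds, then $C^*=R_B$.*

**Proposition 4.1.** *Let $C_{12}=C_{21}=0$, $\gamma_i=\mathsf{snr}^{\alpha_i}$ and $P_i=\mathsf{snr}^{\beta_i}$, where $\alpha_1>\alpha_2>0$ and $\beta_1,\beta_2>0$. For all sufficiently large $\mathsf{snr}$,*
$$C^*=\begin{cases}R_M,&a_1a_2\ge b_1b_2,\\ R_B,&a_1a_2<b_1b_2.\end{cases}$$

*Proof:* All $a_i$ and $b_i$ have order $\log\mathsf{snr}$. So (5) and the first two parts of (13) eventually hold, as does $b_1\ge10+2(a_1-a_2)/a_2$. If $a_1a_2\ge b_1b_2$, apply Theorem 3.3. Otherwise,
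$$b_1-\frac{(a_1-a_2)a_2}{a_2+b_2}\ >\ \frac{a_2(a_2+b_1)}{a_2+b_2}.$$
The right side tends to infinity, so Theorem 4.3 eventually applies. ∎

## V. Numerical Results

First take $\gamma_1=\gamma_2=1023$ and $P_1=P_2=31$, which satisfy (5). The DF rate of [1] is 5 bits per use for all conferencing rates. Under strategy II with $C_{12}=C_{21}\ge1.46$ bits per use, (8) gives $C^*\approx5.82$ bits per use.

Next take $(a_1,a_2,b_1,b_2)=(10,4,13,4)$ nats without conferencing. Theorem 4.3 applies with $\vartheta\approx1.403$ and gives $C^*\approx7.458$. Alternation achieves $170/23\approx7.391$. The cut-set bound is at least $284/38\approx7.474$, as the schedule $(\lambda_1,\lambda_2,\lambda_B)=(19,16,3)/38$ shows. The capacity lies strictly between the two.

## VI. Conclusion

For fixed schedules and per-mode power constraints, we found the capacity of the half-duplex Gaussian diamond channel in two regimes. The first consists of second-hop-limited channels satisfying (5), with arbitrary conferencing rates. The second consists of channels without conferencing that satisfy $a_1a_2<b_1b_2$ and (13). We have not settled channels outside these conditions, notably first-hop-limited channels with conferencing. Message-dependent schedules and power allocation across modes are also not covered.

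## Appendix A: A Scalar Extremal Inequality

**Lemma A.1.** *Let $\alpha_1,\alpha_2>0$ with $\alpha_1\alpha_2<1$, and define $\beta$ by $1+\beta=(1+\alpha_1)(1+\alpha_2)/(1-\alpha_1\alpha_2)$. Let $k_1,k_2>0$ and $\kappa\in\mathbb R$ be such that*
$$q(x)=\frac{k_1(x_1-\alpha_1x_2)^2}{1+\alpha_1}+\frac{k_2(x_2-\alpha_2x_1)^2}{1+\alpha_2}-\frac{\kappa(x_1+x_2)^2}{1+\beta}$$
*is nonnegative on $\mathbb R^2$. Let $X=(X_1,X_2)$ be real and square integrable. Let $V=X_1+X_2+N$, where $N\sim\mathcal N(0,1)$ is independent of $X$. Then, with $\psi(x)=\mathcal C(x)-x/(1+x)$,*
$$2\Big[\sum_ik_iI(X_i;V|X_{3-i})-\kappa I(X;V)\Big]\le\mathbb Eq(X)+\sum_ik_i\psi(\alpha_i)-\kappa\psi(\beta). \tag{16}$$

*Proof:* **Reduction.** The maximum entropy bound gives $2I(X;V)\le\psi(\beta)+\mathbb E(X_1+X_2)^2/(1+\beta)$. Adding a positive multiple of this to (16) lowers $\kappa$. It therefore suffices to treat the largest $\kappa$ for which $q\ge0$.

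That $\kappa$ is positive, and $q$ then has a null vector $u$. Since $q$ is positive on nonzero vectors with $x_1+x_2=0$, we may normalize $u_1+u_2=1$. Put $y_i=u_i-\alpha_iu_{3-i}$. Solving $\nabla q(u)=0$ gives
$$k_1y_1=k_2y_2=\kappa .$$
Hence $y_i>0$ and $u_i=(y_i+\alpha_iy_{3-i})/(1-\alpha_1\alpha_2)>0$. Also $1-y_i=u_{3-i}(1+\alpha_i)>0$.

**Transport.** Let $\Psi$ be the standard normal distribution function and $F$ the distribution function of $V$. Put $g=\sqrt{1+\beta}\,\Psi^{-1}\circ F$, so that $g(V)\sim\mathcal N(0,1+\beta)$. The function $\Psi'\circ\Psi^{-1}$ is concave and $F(v)=\mathbb E\Psi(v-X_1-X_2)$. Jensen's inequality gives $F'\le\Psi'\circ\Psi^{-1}\circ F$, that is,
$$0<g'\le\sqrt{1+\beta}. \tag{17}$$
(This is a one-dimensional case of Caffarelli's contraction theorem.)

Define $X_i'=X_i+u_i(g(V)-V)$ and $\zeta=\mathbb Eg'(V)-1$. Then $q(X')=q(X)$ and $X_1'+X_2'+N=g(V)$. Gaussian integration by parts gives $\mathbb E[NX_i']=u_i\zeta$. Thus $\mathbb E(X_1'+X_2')^2+2\zeta=\beta$, and a change of variables yields
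$$2I(X;V)=\psi(\beta)+\frac{\mathbb E(X_1'+X_2')^2+2\zeta}{1+\beta}-2\,\mathbb E\log g'(V). \tag{18}$$

Next consider
$$N+X_i'-\alpha_iX_{3-i}'=(1-y_i)V+y_ig(V)-(1+\alpha_i)X_{3-i}.$$
For fixed $X_{3-i}$ this is an increasing function of $V$. Its second moment is $1+2y_i\zeta+\mathbb E(X_i'-\alpha_iX_{3-i}')^2$. A change of variables and the maximum entropy bound give
$$2I(X_i;V|X_{3-i})\le\psi(\alpha_i)+\frac{\mathbb E(X_i'-\alpha_iX_{3-i}')^2+2y_i\zeta}{1+\alpha_i}-2\,\mathbb E\log\big(1-y_i+y_ig'(V)\big). \tag{19}$$

**The remainder.** Note that $\frac1{1+\alpha_1}+\frac1{1+\alpha_2}-\frac1{1+\beta}=1$. By (18) and (19), the left side of (16) minus its right side is at most $2\kappa\,\mathbb E\chi(g'(V))$, where
$$\chi(t)=t-1+\log t-\sum_i\frac{\log(1-y_i+y_it)}{y_i}.$$
We have $\chi(1)=0$ and
$$\chi'(t)=\frac{(t-1)\big(y_1y_2t^2-(1-y_1)(1-y_2)\big)}{t\,(1-y_1+y_1t)(1-y_2+y_2t)} .$$
By the arithmetic-geometric mean inequality and $\sqrt{\alpha_1\alpha_2}\ge\alpha_1\alpha_2$,
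$$y_1y_2=u_1u_2(1+\alpha_1\alpha_2)-\alpha_2u_1^2-\alpha_1u_2^2\le u_1u_2(1-\alpha_1\alpha_2).$$
Equivalently, $y_1y_2(1+\beta)\le(1-y_1)(1-y_2)$. So $\chi$ increases on $(0,1]$ and decreases on $[1,\sqrt{1+\beta}]$. By (17), $\chi(g'(V))\le0$. ∎

## Appendix B: Proof of Proposition 3.1

If $w_3+w_4=0$, then $w\cdot\hat\varphi\le w_1b_1+w_2b_2\le\Phi(w)$. Assume $w_3+w_4>0$. By symmetry, assume (6) holds with $i=1$.

**Step 1: A regularized Gaussian optimum.** Let $M_\varrho$ be the symmetric matrix with diagonal $(P_1,P_2)$ and off-diagonal entry $\varrho$. For real $0\prec K\preceq M_\varrho$, put
$$v_i=\frac{\det K}{K_{3-i,3-i}},\qquad \sigma=\mathbf 1^{\mathsf T}K\mathbf 1,\qquad \Sigma=P_1+P_2+2\varrho,\qquad D=\log\frac{K_{11}K_{22}}{\det K},$$
$$F(K,\varrho)=-w_0D+w_1\mathcal C(v_1)+w_2\mathcal C(v_2)+w_3\mathcal C(\sigma)+w_4\mathcal C(\Sigma).$$
Taking $p_i=K_{ii}$ and $r=|K_{12}|/\sqrt{p_1p_2}$ in (3) shows that $F\le\Phi(w)$.

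Fix $\epsilon>0$, and let $(K,\varrho)$ maximize $F+\epsilon\log(v_1v_2)$. A maximizer with $K\succ0$ exists because $v_1v_2\le\det K$. Put $L=M_\varrho-K$. We may assume $L_{12}\ge0$, since replacing $L_{12}$ by $|L_{12}|$ cannot decrease the objective. Define
$$\tau=\frac{K_{12}}{\det K},\qquad \eta=\frac{w_4}{1+\Sigma},\qquad \omega=\eta+\frac{w_3}{1+\sigma},\qquad \omega_i=\frac{w_i}{1+v_i}+\frac{\epsilon}{v_i},$$
and let $e_1=(1,-\tau v_1)^{\mathsf T}$, $e_2=(-\tau v_2,1)^{\mathsf T}$. The gradient of the objective in $K$ is
$$Q=\frac{w_3}{1+\sigma}\mathbf 1\mathbf 1^{\mathsf T}+\sum_i\omega_ie_ie_i^{\mathsf T}-w_0\nabla D,\qquad \nabla D={\rm diag}(1/K_{11},1/K_{22})-K^{-1}.$$

The feasible set is convex. Hence for all $0\preceq K'\preceq M_{\varrho'}$,
$${\rm tr}\,Q(K'-K)+2\eta(\varrho'-\varrho)\le0. \tag{20}$$
Decreasing $K$ shows that $Q\succeq0$. The choice $(K',\varrho')=(M_\varrho,\varrho)$ then gives $QL=0$. Shifting $K_{12}$ and $\varrho$ together gives $Q_{12}=-\eta$, which reads
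$$\tau\,(w_0+\omega_1v_1+\omega_2v_2)=\omega. \tag{21}$$
Thus $\tau>0$ and $\varrho\ge K_{12}>0$.

**Step 2: $\tau\le1$.** The diagonal of $\nabla D$ is nonpositive, so $Q_{ii}\ge w_3/(1+\sigma)+\omega_i$. If $L\ne0$, then $Q$ is singular, and so $\eta\ge w_3/(1+\sigma)$. If $L=0$, then $\sigma=\Sigma$. In either case
$$\omega\le\frac{2(w_3+w_4)}{1+\Sigma}.$$
We have $e_1^{\mathsf T}K=(v_1,0)$ and $e_2^{\mathsf T}K=(0,v_2)$. The $(1,1)$ entry of $QM_\varrho=QK$ is therefore
$$Q_{11}P_1-\eta\varrho=\frac{w_3(K_{11}+K_{12})}{1+\sigma}+\omega_1v_1 .$$
It follows that $\omega_1P_1\le\omega\varrho+\omega_1v_1$.

Suppose $\tau>1$. Then (21) gives $w_0+\omega_1v_1<\omega$. Since $w_1\le\omega_1(1+v_1)$,
$$w_0+w_1<\omega\,\frac{1+P_1+\varrho}{P_1}\le\frac{2(w_3+w_4)}{P_1}\cdot\frac{1+P_1+\varrho}{1+P_1+P_2+2\varrho}\le\frac{2(w_3+w_4)\max\{1+P_1,P_2\}}{P_1(1+P_1+P_2)} .$$
With (6), this gives $P_1P_2<2a_2\max\{1+P_1,P_2\}$. But (5) gives $2a_2(1+P_1)\le3a_2P_1\le P_1P_2$ and $2a_2P_2\le P_1P_2$, a contradiction.

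**Step 3: An auxiliary output.** Following [16], [8], let $V=\sqrt\tau\,Z+\sqrt{1-\tau}\,N'$, where $N'$ is independent standard complex Gaussian noise. Direct calculation gives $\tau^2v_1v_2=1-e^{-D}<1$ and
$$D=\mathcal C(\tau\sigma)-\sum_i\mathcal C(\tau v_i),\qquad \nabla D=\frac{\tau\mathbf 1\mathbf 1^{\mathsf T}}{1+\tau\sigma}-\sum_i\frac{\tau e_ie_i^{\mathsf T}}{1+\tau v_i}. \tag{22}$$
Define
$$\Delta_i=\tfrac1mI(X_i;V|X_{3-i},T)-\mathcal C(\tau v_i),\qquad \Delta=\tfrac1mI(X_1,X_2;V|T)-\mathcal C(\tau\sigma).$$
The inequality $I(X_1;X_2,V|T)\ge I(X_1;V|T)$ and (22) give
$$\hat\varphi_0+D\le\Delta_1+\Delta_2-\Delta .$$

For $\Theta=T$ or $\Theta=(T,X_{3-i})$, the conditional entropy power inequality gives
$$e^{I(X_1,X_2;V|\Theta)/m}\ge1-\tau+\tau e^{I(X_1,X_2;Z|\Theta)/m}.$$
The convex function $y\mapsto\log(1-\tau+\tau e^y)$ lies above its tangents. Therefore
$$\hat\varphi_i-\mathcal C(v_i)\le\frac{1+\tau v_i}{\tau(1+v_i)}\Delta_i\quad(i=1,2),\qquad \hat\varphi_3-\mathcal C(\sigma)\le\frac{1+\tau\sigma}{\tau(1+\sigma)}\Delta .$$

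Let $\hat\varrho=\frac1m{\rm Re}\,\mathbb E[X_1^{\mathsf H}X_2]$. The maximum entropy bound gives $w_4(\hat\varphi_4-\mathcal C(\Sigma))\le2\eta(\hat\varrho-\varrho)$. Now set
$$k_i=w_0+\frac{\omega_i(1+\tau v_i)}{\tau}>0,\qquad \kappa=w_0-\frac{w_3(1+\tau\sigma)}{\tau(1+\sigma)} .$$
Sum the five bounds with weights $w_j$, and use $\Delta_i\ge-\tau v_i$ for the terms containing $\epsilon$. This gives
$$w\cdot\hat\varphi-F(K,\varrho)\le k_1\Delta_1+k_2\Delta_2-\kappa\Delta+2\eta(\hat\varrho-\varrho)+\epsilon(2+P_1+P_2). \tag{23}$$

**Step 4: Applying Lemma A.1.** Take $\alpha_i=\tau v_i$. By (22), $\beta=\tau\sigma$ and $q(\sqrt\tau\,x)=x^{\mathsf T}Qx\ge0$.

Write the vectors as $2m$ real coordinates, scaled by $\sqrt2$ so that the noise has unit variance. Put $T_l=(T,V^{l-1})$. The noise in $V_l$ is independent of $(X_1,X_2,T_l)$, and
$$I(X_1,X_2;V|T)=\sum_lI(X_{1l},X_{2l};V_l|T_l),\qquad I(X_i;V|X_{3-i},T)\le\sum_lI(X_{il};V_l|X_{3-i,l},T_l).$$
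Apply Lemma A.1 to $\sqrt\tau(X_{1l},X_{2l})$ conditionally on $T_l$, and average over $l$. The averaged second-moment matrix of $(X_{1l},X_{2l})$ is $\preceq M_{\hat\varrho}$, and $Q\succeq0$. Also $e_i^{\mathsf T}Ke_i=v_i$. Hence
$$k_1\Delta_1+k_2\Delta_2-\kappa\Delta\le{\rm tr}\,Q(M_{\hat\varrho}-K).$$
By (20) and (23), $w\cdot\hat\varphi\le\Phi(w)+\epsilon(2+P_1+P_2)$. Let $\epsilon\to0$. ∎

## Appendix C: Achievability Proof of the DF Rate

Fix $\lambda$ with $\lambda_B=0$, and fix $\varphi\in\mathcal G$ with $R=\min_jf_j>0$. Point-to-point codes turn modes 1 and 2 into pipes of rates $A_i$ and $B_i$. The first hop, the conference and the second hop are pipelined over successive blocks, at negligible loss. Arbitrarily small backoffs in pipe rates and powers are left implicit.

Let $X_i=\sqrt{P_i-p_i}\,U+X_i'$. Here $U\sim\mathcal{CN}(0,1)$ is independent of the Gaussian pair $(X_1',X_2')$, which has powers $p_i$ and correlation $r$. By continuity, take $p_i>0$. A convex combination in $\mathcal G$ is realized by dividing mode M into sub-blocks and coding jointly across them.

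The vector $\varphi$ consists of the mutual informations that define $\hat\varphi$, with $U$ in place of $T$. In particular,
$$\max\{\varphi_1,\varphi_2\}\le\varphi_3\le\varphi_1+\varphi_2-\varphi_0 .$$
Put $D=-\lambda_M\varphi_0$, $L=R+D$ and $E_j=\lambda_M\varphi_j+D$.

**Rate splitting.** Let $l_i=(L-A_{3-i}-c_i)^+$ and $H=\min\{L,\ B_1+B_2+E_3\}$. From $f_i\ge R$ we get $l_i\le B_i+E_i$. From $f_3\ge R$ we get $H\ge L-c_1-c_2$.

We also have $l_1+l_2\le H$. If both $l_i$ are positive, their sum is at most $L-c_1-c_2$, because $f_0\ge R$ means $L\le A_1+A_2$. Otherwise use $l_i\le\min\{L,B_i+E_i\}\le H$.

Finally, $H\le\sum_{i=1,2}(B_i+E_i)$. So there are $R_i\in[l_i,B_i+E_i]$ with $R_1+R_2=H$. Set $R_0=L-H$, which lies in $[0,c_1+c_2]$.

**Index delivery.** The source writes indices $(j_1,j_0,j_2)$ of rates $(R_1,R_0,R_2)$ as one string, in that order. It sends a prefix of rate $G\in[0,L]$ to relay 1 and the rest to relay 2. The inequalities above allow a choice with
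$$\max\{L-A_2,\ R_1+R_0-c_2\}\le G\le\min\{A_1,\ R_1+c_1\}.$$
After one conferencing exchange, relay $i$ knows $(j_0,j_i)$.

**Codebook generation.** Reduce the three index rates by a factor $1-\delta$. Draw codewords $u(j_0)$ from $p(u)$. Draw $x_i(j_0,j_i)$ independently from $p(x_i|u(j_0))$. Assign to each $(j_0,j_i)$ an independent uniform hash of rate $B_i$. Relay $i$ sends its codeword in mode M, and sends its hash while it transmits alone.

**Decoding.** The destination accepts a triple if both hashes match and the four ratios
$$\frac{p(x_1|u,x_2,z)}{p(x_1|u)},\quad \frac{p(x_2|u,x_1,z)}{p(x_2|u)},\quad \frac{p(x_1,x_2|u,z)}{p(x_1|u)p(x_2|u)},\quad \frac{p(u,x_1,x_2|z)}{p(u)p(x_1|u)p(x_2|u)}$$
exceed $e^{n(E_j-\epsilon)}$ for $j=1,2,3,4$, respectively.

A competing triple differs in $j_1$ only, in $j_2$ only, in both but not in $j_0$, or in $j_0$. Condition on the transmitted codewords and on $z$. By Markov's inequality, a competitor of the $j$-th type passes test $j$ with probability at most $e^{-n(E_j-\epsilon)}$. We have
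$$R_i\le B_i+E_i,\qquad R_1+R_2\le B_1+B_2+E_3,\qquad L\le B_1+B_2+E_4 .$$
For $\epsilon$ small relative to $\delta$, the probability of accepting any competitor therefore tends to zero, uniformly in the transmitted codewords.

**Message set.** Call a codeword triple *good* if it meets three conditions:

- it satisfies the power constraints;
- when sent, it passes the four tests with probability at least $1-\epsilon$;
- $p(x_1,x_2|u)\le e^{n(D+\epsilon)}p(x_1|u)p(x_2|u)$.

Under the joint Gaussian law a triple is good with probability tending to one. Under the codebook law it is therefore good with probability at least $\frac12e^{-n(D+\epsilon)}$ for large $n$.

By Markov's inequality, the expected number of good triples with error probability at most $2\epsilon$ is at least $e^{n((1-\delta)L-D-2\epsilon)}$ for large $n$. Fix a codebook with that many, and use those triples as the messages. Letting $\epsilon\to0$ and then $\delta\to0$ gives rate $R$. ∎

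## Appendix D: Proof of Lemma 4.2

It suffices to treat finite-valued $J$. Indeed, finite quantizations of $J$ approximate $\iota$ and do not increase $k$. After adding a constant vector to $X$, we may also assume $\mathbb E|X|^2=2m\gamma$.

Write $\langle A,B\rangle=\mathbb E[A\cdot B]/(2m)$, with norm $\|\cdot\|$. Write $\mathsf N=e^{h/m}/(2\pi e)$ for conditional entropy powers.

Let $X_t=X+B_t$, where $B_t$ is an independent Brownian motion, and generate $J$ from $(X_1,U)$. For $0<t\le1$ define
$$k(t)=\tfrac1mI(X_t;J|X,U),\qquad z=e^{-k(t)},\qquad d(t)=\log\frac{\gamma+t}{\mathsf N(X_t|U)}\ge0,\qquad \eta=\frac{\gamma}{\gamma+t}.$$
Then $k(1)=k$ and $d(s)=d$. Put $E=e^\iota$, which is at most $1+\gamma$. Since $\frac1mI(X_t;J|U)=\iota+k(t)$,
$$\mu:=\mathsf N(X_t|J,U)=\frac{(\gamma+t)e^{-d(t)}z}{E},\qquad \mathsf N(X_t|X,J,U)=tz .$$
We shall find a time $t\in[s,1/2]$ at which
$$y(t):=\frac{\gamma z+tE}{\gamma+t}-1\ \le\ \delta d. \tag{24}$$

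**Step 1: Score identities.** Let $\rho=\nabla\log p(X_t|U)$, $\rho_J=\nabla\log p(X_t|J,U)$ and $\xi=\rho+X_t/(\gamma+t)$. For $0<t<1$ these densities are smooth and positive, and $\mathbb E[\rho_J|X_t,U]=\rho$. De Bruijn's identity and $\langle\rho,X_t\rangle=-1$ give
$$f(t):=-d'(t)=\|\rho\|^2-\frac1{\gamma+t}=\|\xi\|^2=\langle\rho_J,\xi\rangle .$$
Tweedie's formula gives $\mathbb E[X|X_t,J,U]=X_t+t\rho=\eta X_t+t\xi$.

The probabilities $\pi_j=\Pr(J=j|X_t,U)$ solve the backward heat equation. They satisfy $\sum_j|\nabla\pi_j|^2/\pi_j\le2m/(1-t)$, so $\|\rho_J\|$ is finite. Itô's formula applied to $\sum_j\pi_j\log\pi_j$ gives
$$k'(t)=\|\nabla\log\pi_J\|^2=\|\rho_J\|^2-\|\rho\|^2 .$$

**Step 2: Transport.** Given $(J,U)$, map $X_t$ to a standard Gaussian vector $G$ by successive conditional quantile transforms (the Knothe map). This map is triangular, with diagonal derivatives $g_l>0$. The average of $\mathbb E\log g_l$ over $l$ is $-\frac12\log\mu$.

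Integrating by parts in coordinate $l$ shows that $-\langle\rho_J,G\rangle$ is the average of $\mathbb Eg_l$. By Jensen's inequality this is at least $\mu^{-1/2}$. So $H=G/\sqrt\mu$ satisfies
$$\|H+\rho_J\|^2\le\Gamma:=\|\rho_J\|^2-1/\mu .$$
Consequently $-\langle\xi,H\rangle=f-\langle\xi,H+\rho_J\rangle\le f+\sqrt{f\Gamma}$.

Put $S=\eta X_t-X+tH$ and $\Lambda=\eta+t/\mu$. Since $\mu\le\gamma+t$, we have $\Lambda\ge1$. Given $(X,J,U)$, the vector $S$ is an increasing triangular function of $X_t$, with diagonal derivatives $\eta+tg_l/\sqrt\mu$. A change of variables and convexity of $x\mapsto\log(\eta+e^x)$ give $\mathsf N(S|X,J,U)\ge tz\Lambda^2$.

On the other hand, $\|\eta X_t-X\|^2=\eta t$. Hence
$$\mathsf N(S|X,J,U)\le\|S\|^2=t\Lambda-2t^2\langle\xi,H\rangle .$$
Since $z\Lambda\ge1+y$ and $\Lambda\ge1$, the two bounds give
$$y\le2t\big(f+\sqrt{f\Gamma}\big). \tag{25}$$

**Step 3: Choice of $t$.** Let $y_0$ be the minimum of $y$ on $[s,1/2]$. If $y_0\le0$, then (24) holds, so assume $y_0>0$. On this interval, $y>0$ and $E\le1+\gamma$ imply $z\ge1-t\ge1/2$. Also $\eta\ge2/3$.

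By Step 1 and direct differentiation,
$$\Gamma\le f+k'+\frac{1-E/z}{\gamma+t},\qquad y'=-\eta z\Big(k'+\frac{1-E/z}{\gamma+t}\Big).$$
Thus $\eta z\Gamma\le f-y'$, and so $0\le\Gamma\le3(f-y')$.

Divide (25) by $2ty$ and integrate over $[s,1/2]$. We have $\int f\le d$ and $\int(-y'/y^2)\le1/y_0$. With $x=d/y_0$, the Cauchy–Schwarz inequality gives
$$\frac12\log\frac1{2s}\le x+\sqrt{3(x^2+x)}\le(1+\sqrt3)x+\frac{\sqrt3}2 .$$
Hence $\log(1/s)\le2.5+5.5x$. Since $\log(1/s)\ge6$, it follows that $x\ge\log(1/s)/10$. This proves (24).

**Step 4: From time $t$ to time 1.** Courtade's inequality [19, Theorem 2] applies to $X_1=X_t+(B_1-B_t)$ and to any $J$ such that $X_t\to X_1\to J$ is Markov given $U$. It states that
$$\mathsf N(X_1|U)\,e^{-I(X_t;J|U)/m}\ \ge\ \mathsf N(X_t|U)\,e^{-I(X_1;J|U)/m}+1-t .$$
Since $\mathsf N(X_1|U)\le1+\gamma$ and $d(t)\le d$, we obtain
$$E(1-t)\le(1+\gamma)z-(\gamma+t)e^{-d-k}.$$
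Substituting $z=\big((\gamma+t)(1+y)-tE\big)/\gamma$ gives
$$E\le(1+\gamma)(1+y)-\gamma e^{-d-k}.$$
Together with (24), this is (14). ∎
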